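# Sharp generic error bounds of generalized D-gap functions for Lipschitz nonmonotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge2$, let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and let $P$ be a closed convex set. For almost every $q$, the square root of the generalized D-gap function of $VI(F-q,P)$ gives a local error bound on any fixed ball. We show that the vectors $q$ in a fixed ball for which the error bound constant exceeds $t$ form a set of measure $O((\log t)^{-n/(n-1)})$. The estimate is uniform over all $P$ and all $F$ with a given Lipschitz constant, and for every $n\ge2$ its order is optimal over this class. No monotonicity, copositivity or subanalyticity is assumed. As an application, a derivative-free method approximates the whole solution set with high probability when $P$ is compact and $q$ is uniformly distributed on a ball.

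**Key words.** variational inequality problem, generalized D-gap function, error bound, quantitative Sard theorem, Brouwer degree.

**AMS subject classifications.** 90C33, 90C31, 49J53, 28A75

## 1 Introduction

Fix $n\ge2$, a nonempty closed convex set $P\subseteq\mathbb R^n$ and a continuous map $F:\mathbb R^n\to\mathbb R^n$. For $q\in\mathbb R^n$, the problem $VI(F-q,P)$ asks for $x\in P$ with
$$(F(x)-q)^T(y-x)\ge0\quad\text{for all }y\in P.\tag{1.1}$$
Its solution set is denoted by $S(q)$. The constant term $q$ typically represents a load, a demand or a cost.

**Example 1.1** A discretized obstacle problem with a reaction term has $P=\mathbb R^n_+$ and $F(x)=Ax+(\phi(x_1),\dots,\phi(x_n))$, where $A$ is the stiffness matrix and $q$ is the source. If the reaction law $\phi$ is merely Lipschitz, then $F$ need not be smooth, monotone or subanalytic.

The D-gap function of Peng [20] and its generalization by Yamashita, Taji and Fukushima [22] turn (1.1) into the unconstrained minimization of a function $\theta_q\ge0$ whose zero set is $S(q)$. An error bound tells us how close a point is to $S(q)$ when $\theta_q$ is small. The early bounds required strong monotonicity. Li and Ng [18] treated nonsmooth, nonmonotone, coercive maps. They obtained a local error bound with an unspecified exponent for subanalytic data. They also obtained one for $\sqrt{\theta_q}$ when $F$ is locally Lipschitz and its generalized Jacobians are uniformly strictly copositive on certain cones. Li, Meng and Yang [19] weakened the copositivity condition, and Dinh and Pham [7] found explicit exponents for regularized gap functions of polynomial problems.

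We ask what remains true when only Lipschitz continuity is kept. Let $\tau_R(q)\in[0,\infty]$ be the infimum of the numbers $\tau$ such that
$$\min\{d(x,S(q)),1\}\le\tau\sqrt{\theta_q(x)}\quad\text{for all }x\in B(0,R),\tag{1.2}$$
where $d(x,\emptyset)=\infty$. Rademacher's theorem and the area formula readily give $\tau_R(q)<\infty$ for almost every $q$. That argument says nothing about the size of $\tau_R(q)$, so it yields no stopping rule. Our main result (Theorem 5.2) is that the Lebesgue measure of the badly conditioned constant terms satisfies
$$\big|\{q\in B(0,R):\tau_R(q)>t\}\big|\le C(\log t)^{-n/(n-1)}\qquad(t\ge2).\tag{1.3}$$
Here $C$ depends only on $n$, $R$, a Lipschitz constant of $F$ on $B(0,R+1)$ and the parameters of the gap function. For each $t$, a coercive 1-Lipschitz map attains this order (Theorem 5.3). Thus, outside a fraction $p$ of the constant terms, passing from the residual to the distance costs $O(p^{-(n-1)/n})$ digits, and this many can be lost. The result concerns fixed dimension, and it makes no assertion about an individual $q$.

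The proof rests on a sharp quantitative Sard theorem for Lipschitz maps (Theorem 5.1). Yomdin [23] obtained power-type estimates for near-critical values of smoother maps. Generic regularity is known for semialgebraic problems [9], and polynomial error bound constants are known for randomly perturbed matrix games [2]. For merely Lipschitz maps, the closest results we know are the bi-Lipschitz decompositions of Jones [15] and of Azzam and Schul [3], which do not give the exponent in (1.3).

The exponent has a geometric explanation. If a point has a tiny residual but no solution nearby, then a Brouwer degree vanishes on about $\log t$ consecutive scales. Suppose that the values of such points fill a set of measure $\eta^n$. At most scales we construct a model map of nonzero degree. To cancel that degree, the true map must leave the model along tubes, and these use up a fraction of about $\eta^{n-1}$ of the volume at each scale. Hence $\eta^{n-1}\log t$ is bounded. Similar logarithms arise in the work of Bethuel [5], Detaille and Van Schaftingen [6], and Berdnikov, Guth and Manin [4] on maps between manifolds.

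Sections 2 and 3 collect the tools. Section 4 contains the degree argument, Section 5 the error bounds and their sharpness, and Section 6 the application.

## 2 Preliminaries

We write $B(x,r)$ for the open ball, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $|E|$ for Lebesgue measure. Measures are extended to arbitrary sets as outer measures. Logarithms have base 2. Dyadic cubes are half-open dyadic subcubes of $Q_0=[0,1)^d$, and $\ell(Q)$ is the side length. For $Z\subseteq\mathbb R^d$ put
$$\mathcal H(Z)=\inf\Big\{\sum_i\operatorname{diam}Z_i:\ Z\subseteq\bigcup_iZ_i\Big\}.$$
This set function is countably subadditive, an $L$-Lipschitz map increases it by a factor of at most $L$, and it equals outer Lebesgue measure when $d=1$.

Let $M$ be the centered Hardy–Littlewood maximal operator, and let $C_d$ denote constants depending only on $d$. We use Kirszbraun's extension theorem, the standard properties of the Brouwer degree, and the following facts.

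**(F1)** $|\{Mh>t\}|\le C_dt^{-1}\int|h|$.

**(F2)** (cf. [12, Lemma 7.16]) If $u$ is Lipschitz on a ball $B$ and vanishes on at least half of $B$, then $|u(z)|\le C_d\int_B\|\nabla u(y)\|\,\|z-y\|^{1-d}\,dy$ for $z\in B$.

**(F3)** (cf. [1, 10]) If $u$ is Lipschitz on a cube $D$ and $h=\|\nabla u\|1_D$, then $\|u(x)-u(y)\|\le C_d\|x-y\|(Mh(x)+Mh(y))$ for $x,y\in D$.

**(F4)** Let $g:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz and $0<\zeta<1$. The dyadic cubes $Q$ for which no affine map is within $\zeta\ell(Q)$ of $g$ throughout $3Q$ have total volume at most $C_d\zeta^{-d-2}$. This follows from Dorronsoro's estimate [8]
$$\sum_Q\ell(Q)^{-2}\inf_{T\text{ affine}}\int_{3Q}\|g-T\|^2\le C_d,$$
since an error $\zeta\ell(Q)$ at one point persists on a set of volume comparable to $\zeta^d|Q|$.

**(F5)** Let $\Phi_\varepsilon(A)=(\varepsilon^2+\|A\|^2)^{1/2}$. If $\|A\|\le\varepsilon$ and $0<\zeta\le1$, then
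$$\Phi_\varepsilon(A')-\Phi_\varepsilon(A)-\langle\nabla\Phi_\varepsilon(A),A'-A\rangle\ge\tfrac{\zeta}{12}(\|A'-A\|-\zeta\varepsilon)_+ .$$
Indeed, $\Phi_\varepsilon$ is convex, and its Hessian is at least $1/(12\varepsilon)$ on the ball of radius $2\varepsilon$.

**Lemma 2.1** *Let $d\ge3$, and let $\psi\ge0$ be 1-Lipschitz on a ball $B\subseteq\mathbb R^d$ and vanish on at least half of $B$. Then $\mathcal H(\{\psi\ge t\})\le C_dt^{1-d}\int_B\|\nabla\psi\|$ for $t>0$.*

**Proof.** Put $h=\|\nabla\psi\|1_B\le1$, and let $\psi(z)\ge t$. In (F2), a ball about $z$ whose radius is a small multiple of $t$ contributes at most $t/2$. If $\int_{B(z,r)}h\le\xi r$ for all $r>0$, then summing over dyadic annuli shows that the rest contributes at most $C_d\xi t^{2-d}$. Take for $\xi$ a small multiple of $t^{d-1}$. Then every such $z$ has a radius $r$ with $\int_{B(z,r)}h>\xi r$. The Vitali covering lemma gives $\mathcal H(\{\psi\ge t\})\le10\xi^{-1}\int h$. $\square$

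The next lemma takes the place of Lemma 2.1 in the plane.

**Lemma 2.2** *Let $f:[0,1]\to\mathbb R^2$ be 1-Lipschitz, $\varepsilon>0$, $0<\zeta<1$, and let $k\ge1$ be an integer. For a dyadic interval $I$, let $v_I$ be the mean of $f'$ on $I$. Let $I^*$ be the set of $z\in I$ such that, for some $z'\in I$,*
$$\|f(z')-f(z)-(z'-z)v_I\|>\zeta\varepsilon\max\{|z'-z|,2^{-k}|I|\}.$$
*Then the sum of $|I^*|$ over all $I$ with $\operatorname{diam}f(I)\le\varepsilon|I|$ is at most $C_\zeta k/\varepsilon$.*

**Proof.** For such an $I$, note that $\|v_I\|\le\varepsilon$ and put $f_I(z)=f(z)-zv_I$. Consider the maximal dyadic intervals $J\subseteq I$ with $|J|\ge2^{-k}|I|$ and $\operatorname{diam}f_I(J)>\zeta\varepsilon|J|/4$. By maximality, $\operatorname{diam}f(J)\le2\varepsilon|J|$.

The intervals $3J$ cover $I^*$. To see this, round $\max\{|z'-z|,2^{-k}|I|\}$ up to a dyadic length, and cover the segment from $z$ to $z'$ by at most two adjacent dyadic intervals of that length. One of them satisfies the two conditions above.

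Fix a power of two $N\ge96/\zeta$ and split $J$ into $N$ equal parts. Some part $J'$ satisfies
$$\text{(a) }\|v_{J'}-v_I\|>\zeta\varepsilon/8\qquad\text{or}\qquad\text{(b) }\operatorname{diam}f(J')\ge(\zeta/16-1/N)\varepsilon|J|.$$
Indeed, if (a) fails for all parts, then $f_I$ varies by at most $\zeta\varepsilon|J|/8$ on the division points. Hence $\operatorname{diam}f_I(J')>\zeta\varepsilon|J|/16$ for some part, and (b) follows.

By (F5) and Jensen's inequality, the intervals $J\subseteq I$ of type (a) have total length at most
$$C_\zeta\varepsilon^{-1}\Big(\sum_{I'}|I'|\Phi_\varepsilon(v_{I'})-|I|\Phi_\varepsilon(v_I)\Big),$$
where $I'$ runs over the subintervals $k+\log N$ generations below $I$. The brackets are nonnegative for all dyadic $I$. They telescope to at most $k+\log N$, because $\varepsilon\le\Phi_\varepsilon(v_I)\le\varepsilon+1$.

Let $\mathcal J$ be the family of all intervals $J$ of type (b), each with a chosen part $J'$. Let $E_J$ be $J'$ minus the members of $\mathcal J$ contained in $J'$. The maximal removed intervals have images of total diameter at most $2\varepsilon|J|/N$. Projecting $f(J')$ onto a suitable line therefore gives
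$$|E_J|\ge\operatorname{diam}f(J')-2\varepsilon|J|/N\ge\zeta\varepsilon|J|/32 .$$
No point lies in more than $\log N$ of the sets $E_J$, so $\sum_{\mathcal J}|J|\le C_\zeta/\varepsilon$. Finally, each $J$ arises from at most $k+1$ intervals $I$. $\square$

## 3 Generalized D-gap functions

Fix $0<a<b$. As in [18, 22], let $\varphi\ge0$ be a $C^1$ function on $\mathbb R^n\times\mathbb R^n$ that vanishes exactly on the diagonal and satisfies $\nabla_x\varphi=-\nabla_y\varphi$. We assume that, for some $\beta,\kappa>0$ and all $x$, the function $\varphi(x,\cdot)-\beta\|\cdot\|^2$ is convex and $\nabla_y\varphi(x,\cdot)$ is $\kappa$-Lipschitz. The basic example is $\frac12\|x-y\|^2$. These conditions give $\varphi(x,y)\ge\beta\|x-y\|^2$ and $\|\nabla_y\varphi(x,y)\|\le\kappa\|x-y\|$. Define
$$\theta_{q,c}(x)=\max_{y\in P}\{(F(x)-q)^T(x-y)-c\varphi(x,y)\},\qquad\theta_q=\theta_{q,a}-\theta_{q,b}.$$
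Let $y_q(x)$ be the maximizer for $c=b$. By [18, Proposition 3.1], $\theta_q$ vanishes exactly on $S(q)$, and
$$\beta(b-a)\|x-y_q(x)\|^2\le\theta_q(x).\tag{3.1}$$
Let $\Pi$ be the projection onto $P$, and let $G(z)=F(\Pi z)+z-\Pi z$ be the normal map [11, 21]. Then $S(q)=\Pi(G^{-1}(q))$. If $F$ is $L$-Lipschitz, then $G$ is $(L+1)$-Lipschitz.

**Proposition 3.1** *(i) If $y=y_q(x)$ and $z=y+q-F(x)-b\nabla_y\varphi(x,y)$, then $\Pi z=y$ and*
$$\|G(z)-q\|\le\|F(y)-F(x)\|+b\kappa\|x-y\|.$$
*(ii) For every $z$, we have $\theta_q(\Pi z)\le\|G(z)-q\|^2/(4a\beta)$.*

**Proof.** (i) The optimality condition for $y$ says that $z-y$ is normal to $P$ at $y$. Hence $\Pi z=y$ and $G(z)-q=F(y)-F(x)-b\nabla_y\varphi(x,y)$.

(ii) Put $x=\Pi z$. Then $\theta_{q,b}(x)\ge0$, and $(F(x)-q)^T(x-y)\le(G(z)-q)^T(x-y)$ for $y\in P$. So $\theta_q(x)\le\max_{r\ge0}\{\|G(z)-q\|r-a\beta r^2\}$. $\square$

## 4 Stable points of Lipschitz maps

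In this section we show that a Lipschitz map which spreads out a measure has nonzero local degree at most points and most scales. The proof is by induction on the dimension, and it needs a robust notion of nonzero degree.

**Definition 4.1** Let $g:\mathbb R^d\to\mathbb R^d$ be continuous.

(i) A point $x$ is *$(c,t)$-stable at scale $s$* if, for every $Z$ with $\mathcal H(Z)<cs$, there is an open set $U\subseteq B(x,s/c)$ such that
$$\partial U\cap Z=\emptyset,\qquad\|g-g(x)\|>ts\ \text{ on }\partial U,\qquad\deg(g,U,g(x))\ne0 .$$

(ii) A Borel measure $\mu$ is *$(m,\delta)$-spread* if it is at most Lebesgue measure and $\mu(g^{-1}(B(y,r)))\le r^d/m$ for all $y$ and all $r\ge\delta$.

Stability implies
$$B(g(x),ts)\subseteq g(B(x,s/c)).\tag{4.1}$$

A *tree* is a family $\mathcal T$ of dyadic cubes generated as follows. It contains $Q_0$. Each $Q\in\mathcal T$ has an integer *depth* $V(Q)\ge1$, and its *children*, the dyadic subcubes of side $2^{-V(Q)}\ell(Q)$, are placed in $\mathcal T$.

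**Proposition 4.1** *Let $d\ge2$ and $\alpha>0$. There are $c\in(0,1)$ and $C$, depending only on $d$ and $\alpha$, with the following property. Let $g:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz and $m=\eta^d\in(0,\frac12]$. Let $N(s)$ be the set of points that are not $(c,cm)$-stable at scale $s$. Then there are a tree $\mathcal T$ and numbers $e(Q)\ge0$ such that*

*(i) $2\log\frac{\sqrt d+1}{cm}\le V(Q)\le C\eta^{1-d+1/d}$ for all $Q\in\mathcal T$;*

*(ii) $\sum_{Q\in\mathcal T}e(Q)\le C\eta^{1-d}$;*

*(iii) if $Q\in\mathcal T$ and $\mu$ is $(m,2^{-V(Q)}\ell(Q))$-spread, then*
$$\sum_{0\le i<V(Q)}\mu\big(Q\cap N(2^{-i}\ell(Q))\big)\le\alpha V(Q)|Q|+e(Q).$$

We first record the consequence that will serve as the induction hypothesis.

**Corollary 4.1** *Suppose that Proposition 4.1 holds in dimension $d$. There is $C'=C'(d,\alpha)$ such that, if $K\ge C'm^{-(d-1)/d}$ is an integer and $\mu$ is $(m,2^{-K})$-spread, then $\sum_{0\le i<K}\mu(Q_0\cap N(2^{-i}))\le2\alpha K$.*

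**Proof.** Sum (iii) over the cubes of $\mathcal T$ whose children have side at least $2^{-K}$. They satisfy $\sum V(Q)|Q|\le K$, and at each point they account for all but at most $\max V$ of the $K$ scales. By (i) and (ii), the total is at most $\alpha K+2C\eta^{1-d}$. $\square$

To prove the proposition, we may assume $\alpha\le1/16$, and it suffices to obtain (iii) with $C_d\alpha$ in place of $\alpha$. Below, $C$ denotes constants depending only on $d$ and $\alpha$. The numbers $\varepsilon_l=2^l\alpha\eta$, $l=0,1,\dots$, are called *levels*.

**Proof of Proposition 4.1 for $d=2$.** Choose $\zeta\in[\alpha^3/2,\alpha^3]$ with $1/\zeta$ an integer. Put $k_l=k_0+2l$, where the integer $k_0$ is large in terms of $\alpha$. The constant $c$ will be small in terms of $\alpha$ and $k_0$.

A *line* of a dyadic square $Q$ is a horizontal or vertical segment crossing $Q$. Call $z\in Q$ *regular* if, for both lines $I$ through $z$ and every $l$ with $\operatorname{diam}g(I)\le\varepsilon_l\ell(Q)$, the point $z$ lies outside the set $I^*$ of Lemma 2.2 with parameters $\varepsilon_l,\zeta,k_l$. Let $\iota(Q)$ be the area of the irregular points of $Q$. Lemma 2.2 and Fubini's theorem give
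$$\sum_Q\iota(Q)\le C\sum_lk_l/\varepsilon_l\le C/\eta .$$
We claim that, for every $(m,cm\ell(Q))$-spread measure $\mu$,
$$\mu(Q\cap N(\ell(Q)))\le20\alpha|Q|+4\iota(Q)/\alpha.\tag{4.2}$$
Granting this, take the constant depth $V=\lceil C\log(1/m)\rceil$, with $C$ so large that (i) holds and $\log(1/(cm))\le\alpha V$. Let $e(Q)$ be the sum of $4\iota/\alpha$ over the dyadic subsquares of $Q$ of side greater than $2^{-V}\ell(Q)$. Then (ii) holds. Since (4.2) applies at all but $\alpha V$ of the scales in (iii), we also get (iii).

To prove (4.2), rescale so that $Q=Q_0$, and assume $\iota(Q)\le\alpha/4$. Call a line *straight* if it contains a regular point. In each direction, the other lines have measure at most $\alpha/4$. Let $\varepsilon=\varepsilon_l\le2$ be the least level such that $\operatorname{diam}g(I)\le\varepsilon$ for all straight lines $I$. On a straight line, $g$ is within $\zeta\varepsilon$ of an affine function with slope $v_I$, and $\|v_I\|\le\varepsilon$.

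Two straight lines either meet or both meet a third. So the regular points have an image of diameter at most $3\varepsilon$. If $l=0$, they have $\mu$-measure at most $16\alpha^2$, and (4.2) follows. Assume from now on that $l>0$.

*Step 1: strips.* Some straight line, say a horizontal one, has $\|v_I\|\ge\varepsilon/2-2\zeta\varepsilon$. Compare the values of $g$ on two straight vertical lines at least $1/2$ apart. This gives an affine function $\bar v$ of the height, with $\|\bar v'\|\le4\varepsilon$, such that $\|v_I-\bar v\|\le8\zeta\varepsilon$ on each straight horizontal line. Thus $\|\bar v\|\ge\varepsilon/4$ at some height, and the heights where $\|\bar v\|<\alpha\varepsilon$ have measure at most $16\alpha$.

Cut $Q$ into horizontal strips of height $\zeta$, and discard those consisting entirely of such heights. In a remaining strip choose a value $v$ of $\bar v$ with $\alpha\varepsilon\le\|v\|\le6\varepsilon$, and rotate the target so that $v=(\|v\|,0)$. Put $\rho=2^{-k_l}\le\alpha/8$ and $\omega=\|v\|\rho$. For regular $z$ in the strip and $z+ue_1\in Q$,
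$$\|g(z+ue_1)-g(z)-uv\|\le13\zeta\varepsilon\max\{|u|,\rho\}\le\tfrac14\|v\|\max\{|u|,\rho\}.\tag{4.3}$$

*Step 2: extreme values.* Partition $\mathbb R$ into intervals $J$ of length $\omega$. Let $X_J$ be the set of regular points of the strip with $g_1\in J$. At most $5/(\alpha\rho)$ of these sets are nonempty. By (4.3), each horizontal section of $X_J$ has diameter at most $2\rho$.

Let $y_+\ge-\infty$ be the infimum of the $y$ for which the heights of the points of $X_J\cap\{g_2>y\}$ have measure at most $c$. Define $y_-$ symmetrically. Discard the points of $X_J$ with $g_2\ge y_+-\omega$ or $g_2\le y_-+\omega$. Their $\mu$-measure is at most $4c\rho+2\omega^2/m$. Since $\varepsilon^2\rho/m=\alpha^22^{-k_0}$, the total over all $J$ and all strips is at most
$$\frac5{\zeta\alpha}\big(4c+72\alpha^22^{-k_0}\big)\le\alpha .$$
Discard also the irregular points and the points within $\alpha$ of a vertical side of $Q$. Altogether we have discarded measure at most $20\alpha$.

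*Step 3: the remaining points are stable.* Let $x\in X_J$ remain, and let $\mathcal H(Z)<c$. By the definition of $y_\pm$, there are $z^\pm\in X_J$ whose horizontal lines miss $Z$ and which satisfy $\pm(g_2(z^\pm)-g_2(x))>\omega$. By (4.3) these two lines are distinct, and at the point $z^\pm+ue_1$ we have
$$\operatorname{sign}(u)\,(g_1-g_1(x))\ge\omega/2\ \text{ if }|u|\ge2\rho,\qquad\pm(g_2-g_2(x))\ge\omega/2\ \text{ if }|u|\le2\rho .$$
Since $c<\alpha/4$, there are straight vertical lines missing $Z$ within $\alpha/2$ of the left side and of the right side of $Q$. On their parts in the strip, $g_1-g_1(x)$ is respectively negative and positive, with absolute value at least $\frac38\alpha\|v\|-3\zeta\varepsilon\ge\omega$.

Let $U$ be the rectangle bounded by these four lines. The map $g-g(x)$ sends its vertical sides into opposite open half-planes. The image of one horizontal side misses the negative vertical axis, and the image of the other misses the positive vertical axis. So the degree is $\pm1$. Moreover, $\|g-g(x)\|\ge\omega/2\ge\alpha^32^{-k_0}m/4>cm$ on $\partial U$. This proves (4.2). $\square$

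**Proof of Proposition 4.1 for $d\ge3$.** Assume the proposition in dimension $d-1$, and let $c',C'$ be the corresponding constants in Corollary 4.1.

Let $A_Q$ be the mean of $\nabla g$ on $Q$. The *level of $Q$* is the least level $\varepsilon\ge\|A_Q\|$; it satisfies $\varepsilon\le2\sqrt d$. Define the tree by
$$V(Q)=\Big\lceil C_1\big((\varepsilon/\eta)^{d(d-2)/(d-1)}+\log(1/m)\big)\Big\rceil .$$
With $Q'$ running over the children of $Q$, put
$$\Delta(Q)=\sum_{Q'}|Q'|\,(\|A_{Q'}-A_Q\|-c_0\varepsilon)_+,\qquad e(Q)=C_2\,\eta^{1-d}(\eta/\varepsilon)^{1/(d-1)}\Delta(Q).$$
Here $c_0$ is small in terms of $d$, while $C_1$ and then $C_2$ are chosen last. Property (i) holds when $C_1$ is large.

For a fixed level $\varepsilon$, the numbers $\sum_{Q'}|Q'|\Phi_\varepsilon(A_{Q'})-|Q|\Phi_\varepsilon(A_Q)$ are nonnegative, and their sum over $\mathcal T$ telescopes to at most $\sqrt d$. By (F5), the cubes of level $\varepsilon$ satisfy $\sum\Delta(Q)\le C$. Summing over the levels gives (ii).

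For (iii), rescale so that $Q=Q_0$, and write $A,V,\Delta$ for $A_Q,V(Q),\Delta(Q)$. Because $d\ge3$,
$$V/\varepsilon\le C\eta^{1-d}(\eta/\varepsilon)^{1/(d-1)}.\tag{4.4}$$
Put $\lambda=c_0\varepsilon\le1$, $\gamma=2^{-V}/\lambda$ and $\delta=\gamma/\varepsilon$. Since $\varepsilon^2\ge\alpha^2m$, for any $c_3>0$ there is $C_3$ such that $K=V-\lceil C_3\log(1/m)\rceil$ satisfies
$$\gamma,\ \delta\le c_3m2^{-K}.\tag{4.5}$$
We take $c_3$ small in terms of $d,\alpha,c'$, and then $C_1$ so large that $V-K\le\alpha V$.

*Step 1: a model map.* We use Lipschitz truncation [1]. Let $\bar g=g*\varrho_\gamma$, where $\varrho_\gamma$ is a standard mollifier supported in $B(0,\gamma)$. Then $\|\bar g-g\|\le\gamma$. Let $D$ be the closed cube concentric with $Q_0$ of side $1-2\gamma$.

On each child $Q'$, the function $\nabla g-A_{Q'}$ has mean zero. So replacing $\nabla g$ by $A_{Q'}$ on every child changes $\nabla g*\varrho_\gamma$ on $D$ by at most $C_d2^{-V}/\gamma=C_d\lambda$. Hence
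$$\|\nabla\bar g-A\|\le C_d\lambda+\chi\ \text{ on }D,\qquad\text{where }\chi\ge0,\ \int\chi=\Delta .$$
Let $\Omega=D\cap\{M\chi>\lambda\}$, so that $|\Omega|\le C\Delta/\varepsilon$. By (F3), $\bar g(z)-Az$ is $C_d\lambda$-Lipschitz on $D\setminus\Omega$. Extend it to a map $u$ on $\mathbb R^d$ with the same constant, and fix $c_0$ so that this constant is at most $\varepsilon/(4d)$. Define
$$f(z)=Az+u(z),\qquad w=\bar g-f,\qquad d\sigma=(\|\nabla w\|+\varepsilon)1_\Omega\,dz .$$
Then $f$ is $2\varepsilon$-Lipschitz, $w=0$ on $D\setminus\Omega$, and $\sigma$ has mass at most $C\Delta$.

Let $D'=\{x\in D\setminus\Omega:M1_\Omega(x)<\frac12\}$, and let $\mu'$ be the restriction of $\mu$ to $D'$. By (F1), and since $\|f-g\|\le\gamma$ on $D'$,
$$|D\setminus D'|\le C\Delta/\varepsilon,\qquad\mu'(f^{-1}(B(y,r)))\le(2r)^d/m\quad(r\ge\gamma).\tag{4.6}$$
If $\varepsilon=\varepsilon_0$, then $f(Q_0)$ lies in a ball of radius $C_d\alpha\eta$. So $\mu(Q_0)\le C_d\alpha+C\Delta/\varepsilon$, and (iii) follows from (4.4). Assume henceforth that $\varepsilon>\varepsilon_0$.

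*Step 2: stability for the model.* Now $\|A\|>\varepsilon/2$. After permuting coordinates in the domain and in the target, $|A_{11}|>\varepsilon/(2d)$. Thus $f_1$ is monotone in $z_1$, with slope at least $\varepsilon/(4d)$ in absolute value. Let $\pi z=(z_2,\dots,z_d)$. The map $\Psi(z)=(f_1(z)/\varepsilon,\pi z)$ is a $C_d$-bi-Lipschitz homeomorphism of $\mathbb R^d$, and
$$f(\Psi^{-1}(t,y))=\varepsilon\,(t,\Lambda h_t(y)),$$
where $\Lambda\ge1$ depends only on $d$ and $(t,y)\mapsto h_t(y)\in\mathbb R^{d-1}$ is 1-Lipschitz.

For $t\in\delta\mathbb Z$, restrict $\mu'$ to the slab $\{t\le f_1/\varepsilon<t+\delta\}$, push it forward by $\pi$, and divide by $4d\delta$. The resulting measure $\mu_t$ is at most Lebesgue measure, and it is nonzero for at most $C_d/\delta$ values of $t$.

Let $r\ge\delta$. The points $x$ of the slab with $h_t(\pi x)\in B(y,r)$ are mapped by $f$ into $C_d(r/\delta)^{d-1}$ balls of radius $\gamma$. By (4.6),
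$$\mu_t(h_t^{-1}(B(y,r)))\le C_dr^{d-1}\varepsilon^d/m .$$
So $\mu_t$ is $(m',2^{-K})$-spread for $h_t$, where $m'\le\frac12$ is a constant multiple of $(\eta/\varepsilon)^d$. For large $C_1$ we have $K\ge C'(m')^{-(d-2)/(d-1)}$, and Corollary 4.1 applies.

Let $X_i$ be the set of $x\in D'$ such that $\pi x$ is not $(c',c'm')$-stable for $h_t$ at scale $2^{-i}$, where $t$ indexes the slab containing $x$. Summing over the slabs, we obtain
$$\sum_{i<K}\mu(X_i)\le C_d\alpha V.\tag{4.7}$$

We claim that each $x\in D'\setminus X_i$, $i<K$, is $(c'',c''m)$-stable for $f$ at scale $s=2^{-i}$, where $c''>0$ depends only on $d$ and $\alpha$. Let $\mathcal H(Z)<c''s$. Stability of $\pi x$, applied to $\pi Z$, gives an open set $U'\subseteq B(\pi x,s/c')$. Choose $t_-\in(t-2s,t-s)$ and $t_+\in(t+s,t+2s)$ outside $f_1(Z)/\varepsilon$, and put
$$U=\Psi^{-1}((t_-,t_+)\times U'),\qquad y_0=\varepsilon\,(t,\Lambda h_t(\pi x)).$$
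Then $\partial U$ misses $Z$ and $U\subseteq B(x,C_ds/c')$. At each boundary point $(t',y)$ of the product,
$$|t'-t|+\|h_{t'}(y)-h_t(\pi x)\|>c'm's .$$
Hence $\|f-y_0\|>\varepsilon c'm's/2$ on $\partial U$.

Replacing $h_{t'}$ by $h_{t+\xi(t'-t)}$, $0\le\xi\le1$, is an admissible homotopy to a product map. So $\deg(f,U,y_0)=\pm\deg(h_t,U',h_t(\pi x))\ne0$. Finally, $\varepsilon m'\ge m/C$ and $\|f(x)-y_0\|\le C_d\gamma$. By (4.5) we may replace $y_0$ by $f(x)$ at the cost of halving the margin. The claim follows.

*Step 3: from the model to $g$.* Let $s=2^{-i}$ with $i<K$, and let $x\in D'$ be such that $B:=B(x,2s/c'')\subseteq D$. By (4.5) we may assume $8\gamma\le c''ms$. Put
$$Z_{x,s}=\{z\in B:\ c''ms\le\|f(z)-f(x)\|\le2\|w(z)\|\}.$$
Suppose that $x\notin X_i$ and $\mathcal H(Z_{x,s})<c''s/2$. Given $Z$ with $\mathcal H(Z)<c''s/2$, apply Step 2 to $Z\cup Z_{x,s}$. On the boundary of the resulting set $U$,
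$$\|(g-g(x))-(f-f(x))\|\le\|w\|+2\gamma<\tfrac34\|f-f(x)\| .$$
Thus $x$ is $(c,cm)$-stable for $g$ at scale $s$, with $c=c''/4$.

*Step 4: the sets $Z_{x,s}$ are usually small.* For $p\in2^{\mathbb Z}$ with $p\ge c''ms/4$, consider on $B$ the function
$$\psi=\big(\min\{\|w\|-p/2,\ 3p-\|w\|,\ 5p-\|f-f(x)\|\}\big)_+ .$$
It is $C_d$-Lipschitz, and it is at least $p/2$ on $Z_{x,s}\cap\{p\le\|w\|<2p\}$. It vanishes off $\Omega$, and hence on half of $B$. Apply Lemma 2.1 and sum over $p$ to get
$$\mathcal H(Z_{x,s})\le C\int_B1_{\{\|w\|\ge\gamma,\ \|f-f(x)\|<10\|w\|\}}\,\|w\|^{1-d}\,d\sigma .$$
Fix $z$ with $\omega=\|w(z)\|\ge\gamma$. By (4.6) and the monotonicity of $f_1$,
$$\mu'\{x\in B(z,2s/c''):\|f(x)-f(z)\|<10\omega\}\le C\min\{\omega^d/m,\ s^{d-1}\omega/\varepsilon\}.$$
Let $Y_i$ be the set of points $x$ as in Step 3 with $\mathcal H(Z_{x,s})\ge c''s/2$. Markov's inequality and Fubini's theorem give
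$$\sum_{i<K}\mu(Y_i)\le C\int\sum_{s\in2^{\mathbb Z}}\min\Big\{\frac{\omega}{sm},\ \frac{(s/\omega)^{d-2}}{\varepsilon}\Big\}\,d\sigma\le C\eta^{1-d}(\eta/\varepsilon)^{1/(d-1)}\Delta.\tag{4.8}$$
For the last inequality, note that the inner sum consists of two geometric series, which meet at $(s/\omega)^{d-1}=\varepsilon/m$.

It remains to collect the exceptions. The scales $i\ge K$ contribute at most $\alpha V$ to the sum in (iii). The points with $B(x,2^{1-i}/c'')\not\subseteq D$ contribute at most $C\sum_i2^{-i}$, which is at most $\alpha V$ for large $C_1$. The points of $D\setminus D'$ contribute at most $CV\Delta/\varepsilon$. Together with (4.4), (4.7) and (4.8), this proves (iii). $\square$

## 5 Error bound results for generalized D-gap functions

Let $g:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz and let $K\ge0$ be an integer. A *$K$-gap* is a pair $(x,\delta)$ with $x\in Q_0$, $0<2^K\delta\le1$ and
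$$B(g(x),\delta)\not\subseteq g(B(x,2^K\delta)).$$
Let $\Gamma_K(g)$ be the union of the balls $B(g(x),\delta)$ over all $K$-gaps. These open sets decrease as $K$ increases.

**Theorem 5.1** *For $n\ge2$, $K\ge1$ and every 1-Lipschitz $g$, we have $|\Gamma_K(g)|\le C_nK^{-n/(n-1)}$.*

**Proof.** Let $\mathcal M(K)=\sup_g|\Gamma_K(g)|$ and $v=2|B(0,\sqrt n+2)|$, so that $\mathcal M(0)\le v/2$. It suffices to prove that, for $m\le\frac12$,
$$\mathcal M(K)\le vm\ \Longrightarrow\ \mathcal M(K+J)\le vm/2\quad\text{for some }J\le C_nm^{-(n-1)/n}.\tag{5.1}$$
Indeed, iterating (5.1) gives $\mathcal M(K_j)\le v2^{-j}$ with $K_j\le C_n2^{j(n-1)/n}$.

Let $\zeta$ be a small multiple of $m$, with a factor depending only on $n$. After increasing $K$ by $\lceil\log(1/\zeta)\rceil$, we may assume $2^{-K}\le\zeta$. Fix $g$ and apply Proposition 4.1 with $d=n$ and $\alpha=1/64$. Let $W=\max V(Q)$ and $J=\lceil C_*\eta^{1-n}\rceil$, where $C_*$ is large in terms of $n$. By (i),
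$$J/W\ge C_*m^{-1/n^2}/C_n.\tag{5.2}$$
Call $Q\in\mathcal T$ *good* if $e(Q)\le\alpha V(Q)|Q|$, and *bad* otherwise.

Take a compact subset of $\Gamma_{K+J}(g)$. Partition it into finitely many Borel sets $Y_i\subseteq B(g(x_i),\delta_i)$, where the pairs $(x_i,\delta_i)$ are $(K+J)$-gaps. Give the index $i$ the weight $|Y_i|$. We must bound the total weight by $vm/2$.

Say that $i$ *lives in* a dyadic cube $Q$ if $x_i\in Q$ and $2^K\delta_i\le\ell(Q)$. Let $\nu(Q)$ be the weight of these indices. Rescaling $Q$ to $Q_0$ turns their pairs into $K$-gaps, so
$$\nu(Q)\le vm|Q|.\tag{5.3}$$
Call $Q$ *light* if $\nu(Q)<vm|Q|/8$. Passing to maximal light cubes shows that the indices living in some light cube have weight at most $vm/8$. The other indices are *retained*.

A retained index $i$ *crosses* $Q\in\mathcal T$ if it lives in a child of $Q$ and $2\ell(Q)/c\le2^{K+J}\delta_i$. In that case we *mark* the child. The cubes crossed by $i$ are consecutive in $\mathcal T$, and their depths sum to at least $J-2W-C_n\ge J/2$.

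*Step 1: the marked children of a good cube $Q$ fill at most half of it.* Let $V=V(Q)$ and $\rho=2^{-V}\ell(Q)$. Let $\mu$ have density $\nu(Q')/(vm|Q'|)$ on each marked child $Q'$, and density zero elsewhere. On the marked children this density lies in $[\frac18,1]$.

If $g(Q')$ meets $B(y,r)$ with $r\ge\rho$, then $Y_j\subseteq B(y,(\sqrt n+2)r)$ for all $j$ living in $Q'$. Since the sets $Y_j$ are disjoint, $\mu$ is $(m,\rho)$-spread.

Let $Q'$ be marked by $i$, let $x\in Q'$, and let $s=2^{-k}\ell(Q)$ with $0\le k\le V/2$. By (i), $cms\ge(\sqrt n+1)\rho$. Hence
$$B(g(x_i),\delta_i)\subseteq B(g(x),cms),\qquad B(x,s/c)\subseteq B(x_i,2^{K+J}\delta_i).$$
By (4.1), $x\in N(s)$. Now (iii) gives $\mu(Q)V/2\le2\alpha V|Q|$. So the marked children have volume at most $8\mu(Q)\le|Q|/2$.

*Step 2: the crossed cubes have total volume at most $C_nm^{-n-2}$.* Let $i$ cross $Q$, and write $\ell=\ell(Q)$. Suppose that an affine map $T$ is within $\zeta\ell$ of $g$ on $3Q$, and let $s_T$ be the least singular value of its linear part. For $j$ living in $Q$, the set $Y_j$ lies within $2\zeta\ell$ of $T(Q)$. Since $Q$ is not light, $vm/8\le C_n(s_T+\zeta)$. Our choice of $\zeta$ then gives $s_T\ge8\zeta$.

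Therefore $\|g-g(x_i)\|\ge2\zeta\ell>\delta_i$ on $\partial B(x_i,\ell/2)$, and the degree on this ball is $\pm1$. This contradicts the fact that $(x_i,\delta_i)$ is a $(K+J)$-gap. So no such $T$ exists, and (F4) applies.

*Step 3: counting.* Consider the retained indices that cross bad cubes of total depth at least $J/4$. By (5.3) and (ii), their weight is at most
$$\frac4J\sum_{Q\text{ bad}}V(Q)\,vm|Q|\le\frac{C_nvm}{C_*}\le\frac{vm}8 .$$
Every other retained index crosses at least $k=\lceil J/(4W)\rceil$ good cubes. Fix the largest cube $Q$ that it crosses. Descend from $Q$ through marked children in all possible ways, and stop just after the $k$th good cube. By Step 1, the cubes reached have total volume at most $2^{-k}|Q|$, and the index lives in one of them.

By (5.3) and Step 2, these indices have weight at most $C_n2^{-k}m^{-n-2}\,vm$. By (5.2), this is at most $vm/8$ for all $m\le\frac12$ when $C_*$ is large. The total weight is thus at most $3vm/8$, and (5.1) follows. $\square$

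**Remark 5.1** For $0<\delta\le\frac12$, Theorem 5.1 gives
$$|g(Q_0)+B(0,\delta)|\le|g(Q_0+B(0,1))|+C_n(\log(1/\delta))^{-n/(n-1)} .$$
If $\det\nabla g=0$ almost everywhere, then the first term on the right vanishes by Sard's theorem for Lipschitz maps. The inequality is then a quantitative form of that theorem.

We now come to the main result.

**Theorem 5.2** *Let $n\ge2$ and $R,L>0$. There is $C=C(n,R,L,a,b,\beta,\kappa)$ such that, for every nonempty closed convex $P$ and every continuous $F$ that is $L$-Lipschitz on $B(0,R+1)$,*
$$\big|\{q\in B(0,R):\tau_R(q)>t\}\big|\le C(\log t)^{-n/(n-1)}\quad\text{for all }t\ge2 .$$

**Proof.** We may assume that $t$ is large. Extend $F$ from $B(0,R+1)$ to an $L$-Lipschitz map on $\mathbb R^n$, and let $\tilde G$ be the normal map of the extension. Then $\tilde G(z)=G(z)$ whenever $\Pi z\in B(0,R+1)$.

Let $q\in B(0,R)$ satisfy $\tau_R(q)>t$. There is $x\in B(0,R)$ with
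$$t\sqrt{\theta_q(x)}<r:=\min\{d(x,S(q)),1\}.$$
Take $y$ and $z$ as in Proposition 3.1(i). By (3.1), $\|x-y\|\le Cr/t\le r/2$. Hence $\|\tilde G(z)-q\|\le Cr/t$ and $\|z+F(0)\|\le C$. If $\tilde G(z')=q$ for some $z'\in B(z,r/2)$, then $\Pi z'$ would be a solution in $B(x,r)$. Therefore $q\notin\tilde G(B(z,r/2))$.

All such points $z$ lie in one cube $z_0+\ell Q_0$ with $1\le\ell\le C$. The map $g(u)=\tilde G(z_0+\ell u)/((L+1)\ell)$ is 1-Lipschitz. For a suitable integer $K\ge\log t-C$, independent of $q$, the pair $\big((z-z_0)/\ell,\ 2^{-K}r/(2\ell)\big)$ is a $K$-gap whose ball contains $q/((L+1)\ell)$. Theorem 5.1 completes the proof. $\square$

**Corollary 5.1** *Let $n\ge2$ and let $F$ be locally Lipschitz.*

*(i) For $0<s<n/(n-1)$, the integral of $(\log^+\tau_R)^s$ over $B(0,R)$ is bounded in terms of $s$ and the parameters in Theorem 5.2. In particular, this holds for $s=1$.*

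*(ii) Suppose also that $F$ is coercive, that is, $F(x)^T(x-y)/\|x\|\to\infty$ as $\|x\|\to\infty$ for each $y$. Then for almost every $q$ and every $\epsilon>0$ there is $\tau$ such that $d(x,S(q))\le\tau\sqrt{\theta_q(x)}$ whenever $\theta_q(x)\le\epsilon$.*

**Proof.** The sets $\{\tau_R>t\}$ are open, because $S$ has a closed graph and $\theta_q(x)$ is continuous in $q$. Integrating the tail bound gives (i). For (ii), almost every $q$ satisfies $\tau_R(q)<\infty$ for all integers $R$. The map $F-q$ is coercive, so $S(q)\ne\emptyset$ and the level sets of $\theta_q$ are bounded [18, Remark 2.1 and Lemma 4.1]. Now use (1.2). $\square$

Part (ii) is the local error bound of [18, Theorem 4.2], obtained for almost every constant term without the copositivity hypothesis.

We next show that the order in Theorem 5.2 is optimal. The construction is related to Kaufman's singular map [16] and to Lipschitz extension through low-dimensional complexes [17].

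**Theorem 5.3** *Let $n\ge2$, $P=\mathbb R^n$ and $R=n$. There is $c=c(n,a,\beta)>0$ such that, for every $t\ge2$, some coercive 1-Lipschitz map $F$ satisfies*
$$\big|\{q\in B(0,R):\tau_R(q)>t\}\big|\ge c(\log t)^{-n/(n-1)} .$$

**Proof.** Let $K\ge1$ and $N=\lceil10(2n(K+1))^{1/(n-1)}\rceil$. Let $E$ be the set of $e\in[0,1]^n$ such that, for each $k=0,\dots,K$, at least two coordinates of $e$ are at distance at least $5\cdot2^{-k}/N$ from $2^{-k}\mathbb Z$. This set is compact, and
$$|E|\ge1-n(K+1)(10/N)^{n-1}\ge\tfrac12 .$$

For $k\ge0$, define a continuous staircase function $h_k:\mathbb R\to\mathbb R$ as follows. If $d(u,2^{-k}\mathbb Z)\ge2^{-k}/N$, then $h_k(u)$ is the midpoint of the grid interval containing $u$. On the remaining intervals $h_k$ is affine. Thus $h_k$ is $N$-Lipschitz and $|h_k(u)-u|\le2^{-k}$.

Put $h_{-1}=0$. Define $h(u,r)$ by $h(u,2^{-k})=h_k(u)$ for $-1\le k\le K$, by affine interpolation in $r$ between these values, and by $h(u,r)=0$ for $r\ge2$. Set
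$$r(x)=\max\{2^{-K},N\,d(x,E)\},\qquad g(x)=\big(h(x_1,r(x)),\dots,h(x_n,r(x))\big).$$
The map $g$ vanishes outside $(-1,2)^n$. For $u\in[-1,2]$, the function $h(u,\cdot)$ is 3-Lipschitz. So $g$ is $C_nN$-Lipschitz. Also $\|g(e)-e\|\le\sqrt n\,2^{-K}$ for $e\in E$.

We claim that $g(\mathbb R^n)$ is a null set. Let $2^{-k-1}\le r(x)\le2^{-k}$ with $-1\le k<K$. Then $x$ is within $2^{-k}/N$ of $E$. So two coordinates $x_i,x_j$ are at distance at least $3\cdot2^{-k-1}/N$ from $2^{-k-1}\mathbb Z$. At such numbers, $h_k$ and $h_{k+1}$ take only countably many values. Hence $(g_i(x),g_j(x))$ lies on one of countably many segments in the plane, and the claim follows.

Let $\Pi_D$ be the projection onto $D=[-2,3]^n$, and put
$$F(x)=\big(g(x)/N+x-\Pi_Dx\big)/C_0,$$
where $C_0=C_0(n)\ge1$ makes $F$ 1-Lipschitz. This map is coercive. For $e\in E\setminus g(\mathbb R^n)$ and $q=e/(C_0N)$, there is no solution in $D$, so $d(e,S(q))\ge1$. On the other hand, Proposition 3.1(ii) gives $\sqrt{\theta_q(e)}\le C2^{-K}$. These vectors $q$ form a set of measure at least $\frac12(C_0N)^{-n}$. It remains to take for $K$ the least positive integer with $C2^{-K}<1/t$. $\square$

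The map $g/(C_0N)$ shows in the same way that Theorem 5.1 and Remark 5.1 are sharp. Our last example shows that Lipschitz continuity cannot be weakened to Hölder continuity of any order less than one.

**Example 5.1** Let $0<s<1$ and $\phi(u)=\sum_{k\ge0}2^{-sk}\cos(2^ku)$. This function is bounded and $s$-Hölder, and its difference quotients are unbounded at every point [13]. Let $P=\mathbb R^n$ and $F(x)=x+\phi(x_1)e_2$. Then $F$ is coercive and each $S(q)$ is a singleton. The solution $x$ of $F(x)=q+ue_1$ satisfies $\sqrt{\theta_q(x)}\le C|u|$, whereas $d(x,S(q))\ge|\phi(q_1+u)-\phi(q_1)|$. So there is no $q$ for which $\sqrt{\theta_q}$ gives a local error bound.

## 6 A derivative-free method

Throughout this section, $P\subseteq B(0,R)$ is compact, $F$ is $L$-Lipschitz on $B(0,R+1)$, and $q\in B(0,R)$. Then $S(q)\ne\emptyset$, and $G^{-1}(q)$ lies in the closed cube $D$ with center $-F(0)$ and side $2(L+2)R$. We apply the classical exclusion test to the normal map. The test alone produces only points with small residual. Theorem 5.2 tells us when these points are close to true solutions.

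**Algorithm**

*Step 0:* Set $k=0$ and $\mathcal C_0=\{D\}$.

*Step 1:* For each cube $Q\in\mathcal C_k$ with center $z$, keep $Q$ if $\|G(z)-q\|\le(L+1)\operatorname{diam}Q$. Let $X_k$ be the set of points $\Pi z$ obtained from the kept cubes.

*Step 2:* Split each kept cube into $2^n$ equal cubes to form $\mathcal C_{k+1}$. Increase $k$ by one and return to Step 1.

**Theorem 6.1** *Let $n\ge2$. There is $C=C(n,R,L)$ such that the following statements hold.*

*(i) For almost every $q\in B(0,R)$, the Hausdorff distance between $X_k$ and $S(q)$ is $O(2^{-k})$.*

*(ii) Let $q$ be uniformly distributed on $B(0,R)$, let $\epsilon,p\in(0,\frac12)$, and let $k=\lceil\log(1/\epsilon)+Cp^{-(n-1)/n}\rceil$. With probability at least $1-p$, the Hausdorff distance between $X_k$ and $S(q)$ is at most $\epsilon$. The expected number of evaluations of $F$ and $\Pi$ needed to compute $X_k$ is at most $Ck$.*

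**Proof.** Take $a=1$, $b=2$ and $\varphi(x,y)=\frac12\|x-y\|^2$. A cube meeting $G^{-1}(q)$ is never discarded, so each solution is within $C2^{-k}$ of $X_k$. Conversely, Proposition 3.1(ii) and (1.2) give
$$\min\{d(x,S(q)),1\}\le C\tau_R(q)2^{-k}\quad\text{for }x\in X_k .$$
By Theorem 5.2, $\tau_R(q)$ is finite almost everywhere, and $\log\tau_R(q)\le Cp^{-(n-1)/n}$ with probability at least $1-p$. This proves the assertions about distances.

Each of the $2^{nj}$ possible cubes at stage $j$ is kept only if $q$ lies in a fixed ball of radius $C2^{-j}$. So the expected number of cubes kept at any stage is at most $C$. $\square$

**Remark 6.1** In the worst case, finding even one point with residual $\epsilon$ requires a number of evaluations that grows like a power of $1/\epsilon$ [14]. Theorem 6.1 gives logarithmic dependence on $1/\epsilon$ for the entire solution set when the constant term is random. Its constants grow at least exponentially with $n$, so it does not replace the descent methods of [18, 19] for large problems that satisfy their hypotheses.
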